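\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ltwo}[1]{\left\|#1\right\|_2}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\Binom}{Binom}

\begin{document}

\title{Simpler Privacy Analysis for Truncated Poisson Sampling}
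\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive Ganesh's dominating pairs for truncated Poisson sampling, under the add-remove, zero-out and replace-one adjacencies, from one short self-contained argument.
\end{abstract}

\section{Introduction}

DP-SGD is usually analyzed with Poisson sampling, while training systems often cap the batch size. Chua et al.\ \cite{chua} truncate oversized batches and charge the probability of truncation to $\delta$. Ganesh \cite{ganesh} obtained a sharper guarantee for uniformly random truncation, in the form of an explicit dominating pair for each of three adjacencies. Later work treats truncation for $b$-min-sep sampling \cite{dongganesh} and for batches masked by dummy examples \cite{fmt}. We know of no later simplification of the original proof.

That proof builds a second sampler, shows by a case analysis that it agrees with the real one, and reveals part of its randomness to the adversary. It then bounds two conditional mechanisms for each adjacency. The bounds use a comparison between multivariate and univariate Gaussian mixtures \cite[Lemma 2.4]{ganesh}, stated without proof as a consequence of the optimal transport framework of \cite{schuchardt} (see \cite{mmcc} for an earlier one-sided version). The replace-one case also cites \cite{koskela}.

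In this note we prove the same three theorems without the second sampler, the revealed randomness or the mixture comparison. We run the real sampler once, and take the distinguished example back out of the batch. We then fix an output event. Its probability depends on the batch sum only through a $1$-Lipschitz scalar function, so each adjacency comes down to a triangle inequality. No outside result is assumed.

The theorems are Ganesh's, as is the idea of splitting on whether the other examples already fill the batch. Our two batches have the same joint law as in \cite{ganesh}, and such exchanges of one example are standard for sampling without replacement \cite{bbg,zdw}. The Lipschitz property (Lemma~\ref{lem:lip}) is the Gaussian case of the Neyman--Pearson lemma. It is known as a shift inequality \cite{kuelbsli}, as the Gaussian trade-off function \cite{drs}, and as the guarantee of randomized smoothing \cite{cohen}; we take the Lipschitz formulation from \cite{salman}. Our contribution is the shorter route from these ideas to the theorems.

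\section{Problem Statement}

A dataset is a list $D = (\bfx_1, \ldots, \bfx_n)$ of vectors in $\R^d$ with $\ltwo{\bfx_i} \leq 1$. Fix $p \in [0,1]$, an integer $B \geq 1$ and $\sigma > 0$. Throughout, $\bfz \sim N(\mathbf{0}, \sigma^2 \mathbb{I})$ and $z \sim N(0, \sigma^2)$ denote vector and scalar noise, independent of everything else. Algorithm~\ref{alg:tps} is the mechanism of \cite{ganesh}, written in terms of indices.

\begin{algorithm}[H]
\caption{The mechanism $\calM = \calM_{B,p,\sigma}$ on input $(\bfx_1, \ldots, \bfx_n)$}
\label{alg:tps}
\begin{algorithmic}[1]
\State Form $A \subseteq [n]$ by keeping each index independently with probability $p$.
\State Let $S$ be a uniformly random subset of $A$ of size $\min\{|A|, B\}$.
\State \Return $\sum_{i \in S} \bfx_i + \bfz$.
\end{algorithmic}
\end{algorithm}

The order of the examples does not affect $\calM$, so we may assume that adjacent datasets differ in the first one.

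\begin{definition}
Let $D = (\bfx_1, \ldots, \bfx_n)$. The ordered pair $D, D'$ is adjacent under
\begin{itemize}
\item \textbf{add-or-remove-1-of-$n$} if $D' = (\bfx_2, \ldots, \bfx_n)$;
\item \textbf{zero-out} if $D' = (\mathbf{0}, \bfx_2, \ldots, \bfx_n)$;\footnote{This is the orientation used in the proof of \cite[Theorem 3.3]{ganesh}. The wording of Definition 2.1 there puts the zero in $D$. In that orientation the dominating pair must be swapped, already when $n = B = 1$ and $0<p<1$. Our proof covers it too, by Lemma~\ref{lem:test}.}
\item \textbf{replace-one} if $D' = (\bfx_1', \bfx_2, \ldots, \bfx_n)$ with $\ltwo{\bfx_1'} \leq 1$.
\end{itemize}
\end{definition}

\subsection{Dominating Pairs}

\begin{definition}[\cite{zdw}]
A pair of distributions $P, Q$ \textbf{dominates} a pair $\mu, \nu$ if for all $\epsilon \in \R$ and $\delta \in [0,1]$,
\[
\forall F: P(F) \leq e^\epsilon Q(F) + \delta
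\qquad \Longrightarrow \qquad
\forall E: \mu(E) \leq e^\epsilon \nu(E) + \delta,
\]
where $F$ and $E$ range over events. It is a \textbf{dominating pair} for $\calM$ if it dominates $\calM(D), \calM(D')$ for all adjacent $D, D'$.
\end{definition}

We use two standard facts and prove both. The first says that it is enough to match each event with a randomized test.

\begin{lemma}\label{lem:test}
Suppose that for every event $E$ there is a measurable $[0,1]$-valued function $\phi$ with $\mu(E) \leq \E_P\, \phi$ and $\nu(E) \geq \E_Q\, \phi$. Then $P, Q$ dominates $\mu, \nu$, and $Q, P$ dominates $\nu, \mu$.
\end{lemma}
\begin{proof}
Integrating $P(\phi > t) \leq e^\epsilon Q(\phi > t) + \delta$ over $t \in [0,1]$ gives $\E_P\, \phi \leq e^\epsilon \E_Q\, \phi + \delta$, and the first claim follows. For the second, argue in the same way with $1 - \phi$, where $\phi$ is the test for the complement of $E$.
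\end{proof}

Thus each theorem below also holds with both pairs reversed. The second fact replaces vectors by scalars.

\begin{lemma}\label{lem:lip}
Given an event $E \subseteq \R^d$, define $h : \R^d \to [-\infty, \infty]$ by
\[
\Pr[\bfu + \bfz \in E] = \Pr[h(\bfu) + z > 0].
\]
Then $h(\bfv) \leq h(\bfu) + \ltwo{\bfv - \bfu}$ for all $\bfu, \bfv$.
\end{lemma}
\begin{proof}
If $E$ or its complement has Lebesgue measure zero, $h$ is constant. Otherwise $h$ is finite. Write $\bfv = \bfu + t\bfe$ with $t > 0$ and $\ltwo{\bfe} = 1$, and let $f_\bfu, f_\bfv$ be the densities of $\bfu + \bfz, \bfv + \bfz$. The half-space
$H = \{\bfw : h(\bfu) + \langle \bfw - \bfu, \bfe \rangle > 0\}$
has the same mass as $E$ under $f_\bfu$. The ratio $f_\bfv(\bfw)/f_\bfu(\bfw)$ is an increasing function of $\langle \bfw, \bfe \rangle$. So if $\lambda$ is its value on the boundary of $H$, then $(\one_H - \one_E)(f_\bfv - \lambda f_\bfu) \geq 0$ everywhere. On integrating, the $f_\bfu$ terms cancel and leave
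\[
\Pr[\bfv + \bfz \in E] \leq \Pr[\bfv + \bfz \in H] = \Pr[h(\bfu) + t + z > 0]. \qedhere
\]
\end{proof}

\section{Our Analysis}

The three dominating pairs are built from the same random pair $(r, b)$. Let $r = 1$ with probability $\Pr[\Binom(n-1,p) < B]$ and $r = 2$ otherwise. Given $r$, let $b \sim \Bern(q_r)$, where
\begin{equation}\label{eq:q}
q_1 = p, \qquad
q_2 = p \sum_{s=B}^{n-1} \frac{\Pr[\Binom(n-1,p) = s]}{\Pr[\Binom(n-1,p) \geq B]} \cdot \frac{B}{s+1}.
\end{equation}
A value of $r$ that has probability zero is ignored.

\subsection{Add-Remove Adjacency}

\begin{theorem}[{\cite[Theorem 3.1]{ganesh}}]\label{thm:ar}
Let $P$ be the law of $(r, rb + z)$ and $Q$ the law of $(r, z)$. Then $P, Q$ is a dominating pair for $\calM$ under add-or-remove-1-of-$n$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:tps} on $D$ and put
\[
s = |A \setminus \{1\}|, \qquad r = 1 + \one[s \geq B], \qquad b = \one[1 \in S].
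\]
Since $s \sim \Binom(n-1,p)$ and $\Pr[b = 1 \mid s] = p \min\{1, \frac{B}{s+1}\}$, this $(r,b)$ has the law specified above.

Now take index $1$ out of the batch. If $b = 1$, delete it from $S$, and if also $r = 2$, give its place to a uniformly random index of $A \setminus S$ (which is nonempty, as $|A| = s + 1 > B$). Call the result $T$, so $T = S$ when $b = 0$. If $r = 1$, nothing was truncated and $T = A \setminus \{1\}$. If $r = 2$, then $|T| = |S| = B$. The construction treats the indices $2, \ldots, n$ alike, so
\begin{center}
given $(s,b)$, the set $T$ is a uniformly random subset of $\{2, \ldots, n\}$ of size $\min\{s, B\}$.
\end{center}
Hence $T$ is distributed as the batch drawn from $D'$. Also, $T$ and $b$ are independent given $r$: for $r = 1$ they are determined by different coins, and for $r = 2$ the law just described does not depend on $(s,b)$. The sums $\bfX = \sum_{i \in S} \bfx_i$ and $\bfY = \sum_{i \in T} \bfx_i$ agree if $b = 0$. Otherwise they differ in the term $\bfx_1$ and in $r - 1$ other terms, so
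\begin{equation}\label{eq:triangle}
\ltwo{\bfX - \bfY} \leq (\ltwo{\bfx_1} + r - 1)\, b \leq rb.
\end{equation}

Fix an event $E$, take $h$ from Lemma~\ref{lem:lip}, and define the test $\phi(j, y) = \Pr[h(\bfY) + y > 0 \mid r = j]$. Since $\bfY$ is independent of $(b,z)$ given $r$, every real function $a$ of $(r,b)$ satisfies
\begin{equation}\label{eq:test}
\Pr[h(\bfY) + a + z > 0] = \E\, \phi(r, a + z).
\end{equation}
Lemma~\ref{lem:lip} and \eqref{eq:triangle} give $h(\bfX) \leq h(\bfY) + rb$. Therefore
\begin{align}
\Pr[\calM(D) \in E] &= \Pr[h(\bfX) + z > 0] \leq \Pr[h(\bfY) + rb + z > 0] = \E_P\, \phi, \label{eq:upper}\\
\Pr[\calM(D') \in E] &= \Pr[h(\bfY) + z > 0] = \E_Q\, \phi, \notag
\end{align}
and Lemma~\ref{lem:test} applies.
\end{proof}

We make two comments, neither of which is needed later.

\mypar{An explicit post-processing} For this adjacency even the two lemmas can be replaced by a randomized map that turns $P, Q$ into $\calM(D), \calM(D')$. Given $(r, y)$, draw $T$ from its conditional law given $r$. Put $\bfv = \bfx_1$ if $r = 1$, and $\bfv = (\bfx_1 - \bfx_J)/2$ with $J$ uniform in $T$ if $r = 2$. As $\ltwo{\bfv} \leq 1$, we can complete the noise in the usual way and output
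\[
\bfY + y \bfv + N\big(\mathbf{0}, \sigma^2(\mathbb{I} - \bfv\bfv^\top)\big).
\]
For $y = a + z$ this is distributed as $\bfY + a\bfv + \bfz$. By symmetry, the index that took the place of $1$ in the proof is uniform in $T$, so $\bfY + rb\,\bfv$ is distributed as $\bfX$. The map therefore sends $P$ to $\calM(D)$ and $Q$ to $\calM(D')$.

\mypar{The mixture comparison} The result imported in \cite[Lemma 2.4]{ganesh} also follows at once. By Lemma~\ref{lem:lip}, the half-line $F = (-\infty, h(\mathbf{0}))$ satisfies $\Pr[\bfu + \bfz \in E] \leq \Pr[-\ltwo{\bfu} + z \in F]$ and $\Pr[\bfv + \bfz \in E] \geq \Pr[\ltwo{\bfv} + z \in F]$ for all $\bfu, \bfv$. Since $F$ does not depend on $\bfu$ or $\bfv$, these inequalities can be averaged over any two mixtures.

\subsection{Zero-Out Adjacency}

For the remaining adjacencies, only the bound for $D'$ changes.

\begin{theorem}[{\cite[Theorem 3.3]{ganesh}}]\label{thm:zo}
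Let $P$ be the law of $(r, rb + z)$ and $Q$ the law of $(r, -(r-1)b + z)$. Then $P, Q$ is a dominating pair for $\calM$ under zero-out.
\end{theorem}
\begin{proof}
Keep $S$, $T$, $h$ and $\phi$ from the proof of Theorem~\ref{thm:ar}. Consider any $D' = (\bfx_1', \bfx_2, \ldots, \bfx_n)$ with $\ltwo{\bfx_1'} \leq c$, and let $\bfX'$ be its sum over $S$. Its sum over $T$ is still $\bfY$, because $1 \notin T$. So \eqref{eq:triangle} applied to $D'$ gives $\ltwo{\bfX' - \bfY} \leq (c + r - 1)b$. By Lemma~\ref{lem:lip} and \eqref{eq:test},
\begin{equation}\label{eq:lower}
\Pr[\calM(D') \in E] = \Pr[h(\bfX') + z > 0] \geq \E\, \phi\big(r, -(c + r - 1)b + z\big).
\end{equation}
For $c = 0$ the right side is $\E_Q\, \phi$. Together with \eqref{eq:upper}, this is the hypothesis of Lemma~\ref{lem:test}.
\end{proof}

\subsection{Replace-One Adjacency}

\begin{theorem}[{\cite[Theorem 3.4]{ganesh}}]\label{thm:ro}
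Let $P$ be the law of $(r, rb + z)$ and $Q$ the law of $(r, -rb + z)$. Then $P, Q$ is a dominating pair for $\calM$ under replace-one.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:test} to \eqref{eq:upper} and to \eqref{eq:lower} with $c = 1$.
\end{proof}

\subsection{Implementation of PLD Accounting}

The pairs above are exactly those of \cite{ganesh}, so the privacy loss distribution (PLD) accounting described there is unchanged. It uses a closed form for $q_2$, credited there to Pritish Kamath and derived by manipulating binomial coefficients. This formula can also be read off from our single run. The event $\{r = 2, b = 1\}$ is the event $\{|A| > B, 1 \in S\}$, and given $|A| > B$, each of the $n$ indices lies in $S$ with probability $B/n$. Hence
\[
q_2 = \frac{\Pr[r = 2, b = 1]}{\Pr[r = 2]} = \frac{B}{n} \cdot \frac{\Pr[\Binom(n,p) > B]}{\Pr[\Binom(n-1,p) \geq B]}.
\]

\end{document}
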